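# Minimax Estimation of Average Treatment Effects When Cells Outnumber Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how accurately an average treatment effect can be estimated by smoothing when the covariates may be categorical or continuous and their distribution is unrestricted. We assume unconfoundedness, overlap and a bounded outcome. The propensity score and the outcome regressions range over two symmetric convex classes that satisfy a type 2 inequality with a logarithmic constant, as the class generated by any integrable kernel does. For every such pair of classes, the minimax risk is $n^{-1/2}+N_n/n$ up to logarithmic factors, where $N_n$ is an explicit effective number of cells. We then find the exact exponent of the risk for functions smoothed by the Aitchison–Aitken kernel, when the number of cells is any power of $n$. With binary covariates and a common smoothing parameter of $1/2$, the boundary for efficient estimation is at about $n^{3.29}$ cells, compared with $n^{1/2}$ cells without smoothness. We do not claim that our estimator is fast to compute.

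*Key words and phrases:* Average treatment effect, Discrete covariates, Kernel smoothing, Minimax rate, Asymptotic normality.

## 1 Introduction

Observational studies of a treatment usually adjust for many covariates, and a few categorical ones are enough to create more cells than observations. Li, Racine and Wooldridge (2004) count 18,144 cells and 5,735 patients in their study of right heart catheterization. They propose smoothing across cells with kernels of the Aitchison and Aitken (1976) type, and they report gains over splitting the sample. Their asymptotic theory holds the number of cells fixed, so it does not say what smoothing can deliver in the situation that motivates it.

Sharp answers are known for particular models. With $K$ cells and no smoothness, the minimax risk is of order $n^{-1/2}+K/(n\log n)$ when $K=O(n\log n)$ (Zeng et al. (2024), Tan and Syrgkanis (2026)). With $q$ continuous covariates and Hölder smoothness $\alpha$ and $\alpha'$, the threshold for root-$n$ estimation is $\alpha+\alpha'=q/2$. This is due to Robins et al. (2009) and Liu et al. (2017), who assume a density bounded above and below. Neither result covers smoothing across a growing number of categorical covariates.

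There are also results for general classes of functions. Gu et al. (2026) and Gu (2026) improve the product-of-errors bound of Chernozhukov et al. (2018), and show that their bounds are optimal in the worst case over classes. Those bounds charge $k/n$ for a $k$-dimensional approximation, so they do not reach the Hölder threshold. Hu and Peale (2023) show that a fat-shattering dimension shared by two classes governs several learning problems. To our knowledge, no published formula gives the minimax rate for the treatment effect separately for each pair in a broad family of classes.

In this paper we give such a formula for bounded outcomes under overlap. It applies to symmetric convex classes with a logarithmic type 2 constant, and the covariate distribution is unrestricted. Suppose that at $m$ covariate values the propensity score can be moved freely by $\varepsilon$ and the outcome regression by $\varepsilon'$. Count this as $m\varepsilon\varepsilon'$ cells, and let $N_n$ be the largest count with $m\le n$. We prove that the minimax risk is $n^{-1/2}+N_n/n$ up to logarithmic factors. Both of the particular results above follow, up to logarithms. For the Aitchison–Aitken kernel we compute the exponent of $N_n$, and find that efficient estimation can be possible when almost every cell is empty.

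The main step is to show that two classes which cannot move freely at the same points admit a joint linear approximation on the sample. It combines restricted invertibility (Bourgain and Tzafriri (1987)) with the Sauer–Shelah lemma, used as in Elton (1983). Related geometric conditions appear in the estimation of a normal mean vector (Donoho et al. (1990), Neykov (2025)). Fitting the two nuisance functions on separate subsamples follows Newey and Robins (2018). The lower bound adapts the moment matching of Wu and Yang (2016) and Zeng et al. (2024).

Section 2 gives the model, the minimax risk and the estimator. Section 3 treats categorical covariates, and Section 4 treats mixed data. Proofs are in the appendices.

## 2 The Model

We observe a treatment $t_i\in\{0,1\}$, an outcome $y_i=y_i(t_i)$ and covariates $x_i\in\mathcal X$, for $i=1,\dots,n$. Write $\mu(x)=P(t_i=1\mid x_i=x)$ and $g_t(x)=E(y_i\mid x_i=x,t_i=t)$.

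Assumption **(A1)**: The observations are independent and identically distributed, and $0\le y_i\le1$. Given $x_i$, the treatment is independent of the potential outcomes.

Assumption **(A2)**: $\bar\mu=\mu-\frac12$ belongs to $\mathcal A$, and $\bar g_t=g_t-\frac12$ belongs to $\mathcal B$ for $t=0,1$. Both classes are convex and symmetric about zero. For a fixed $\eta\in(0,\frac14]$, members of $\mathcal A$ are bounded by $\frac12-\eta$, members of $\mathcal B$ are bounded by $\frac12$, and $\mathcal B$ contains the constant $\eta$.

The average treatment effect is then $\tau=E[g_1(x_i)-g_0(x_i)]$. Its minimax risk is
$$\mathcal R_n=\inf_{\hat\tau}\sup E|\hat\tau-\tau|,$$
where the supremum is over all distributions satisfying (A1) and (A2). The space $\mathcal X$ and the classes may change with $n$. Throughout, $n\ge3$ and $\ell=\log n$. In this section and its proofs, the positive constants $c$ and $C$ depend only on $\eta$.

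For a finite set $U\subset\mathcal X$, let $\|f\|_{\mathcal A,U}$ be the infimum of those $s>0$ for which $f/s$ agrees on $U$ with a member of $\mathcal A$.

Assumption **(A3)** (Type 2): There is $T\ge1$, possibly depending on $n$, such that
$$E\Big\|\sum_j a_j\xi_jf_j\Big\|_{\mathcal A,U}\le T$$
for every $U$ with $|U|\le n$ and every finite sum with $f_j\in\mathcal A$ and $\sum_ja_j^2\le1$. Here the $\xi_j$ are independent standard normals. The same holds for $\mathcal B$.

In words, a random superposition of smooth functions is still nearly smooth. The next lemma gives classes with this property.

**Lemma 2.1** *The inequality in (A3) holds with $T=C\sqrt\ell$ for:*

*(i) every kernel class $\{\int W(\cdot,u)f(u)\,d\omega(u):|f|\le1\}$, where $\omega$ is a $\sigma$-finite measure and each $W(x,\cdot)$ is integrable, possibly with negative values;*

*(ii) the functions bounded by a given constant and 1-Lipschitz for a given pseudometric;*

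*(iii) every ball about zero in a reproducing kernel Hilbert space.*

### 2.1 The Effective Number of Cells

A class *shatters* $m$ points *at scale* $\varepsilon>0$ if every vector in $[-\varepsilon,\varepsilon]^m$ is the vector of values of some member at those points. Define
$$\beta(m)=\sup\{\varepsilon\varepsilon':\ \mathcal A\text{ and }\mathcal B\text{ shatter the same }m\text{ points at scales }\varepsilon\text{ and }\varepsilon'\},$$
with $\sup\emptyset=0$. This is an inverse form of the mutual fat-shattering dimension of Hu and Peale (2023). The *effective number of cells* is
$$N_n=\max_{1\le m\le n}m\,\beta(m).\tag{2.1}$$
With $K$ cells and no smoothness, $N_n$ is a constant times $\min(K,n)$.

**Theorem 2.1** *Under assumptions (A1)–(A3),*
$$c\Big(\frac1{\sqrt n}+\frac{N_n}{n\ell}\Big)\le\mathcal R_n\le C\Big(\frac1{\sqrt n}+T^2\ell^{14}\,\frac{N_n+1}{n}\Big).$$

The proof of Theorem 2.1 is given in Appendix A. When $T$ is logarithmic, the boundary for root-$n$ estimation is therefore $N_n=\sqrt n$, up to logarithmic factors. We have not optimized the power of $\ell$.

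**Remark 2.1** *The factor $T^2$ cannot simply be omitted. Appendix A gives classes built from an $\ell_1$ ball that satisfy (A2), with $N_n=O(n^{1/3})$ but $\mathcal R_n\ge cn^{-1/3}$.*

### 2.2 Nonparametric Estimation of the Inverse Propensity Score

We identify a function with its vector of values at $x_1,\dots,x_n$, and write $|\cdot|$ for the Euclidean norm. Put $h=c_0/\ell^2$, where $c_0$ is a small constant depending on $\eta$.

A *sieve* is a partition of $\{1,\dots,n\}$ into groups $G$, together with subspaces $\mathcal V_G\subset\mathbb R^G$. We require that the projection matrix onto $\mathcal V=\bigoplus_G\mathcal V_G$ have all diagonal entries, or leverages, at most $h$. Define
$$\Delta(f,f')=\sum_G\operatorname{dist}(f|_G,\mathcal V_G)\operatorname{dist}(f'|_G,\mathcal V_G).$$

**Lemma 2.2** *Assume (A2) and (A3). Given any $x_1,\dots,x_n$ and any three vectors in $[-\frac12,\frac12]^n$, there is a sieve such that those vectors lie within distance 1 of $\mathcal V$ and*
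$$\Delta(f,f')\le CT^2\ell^{14}(N_n+1)\quad\text{for all }f\in\mathcal A,\ f'\in\mathcal B.$$

The three vectors are pilot estimates of $\bar\mu,\bar g_0,\bar g_1$ that are independent of the sample. They may be zero, or they may be cross-validated kernel estimates from $o(n)$ observations set aside. The sieve depends only on the classes, the covariates and the pilots.[1]

For $Z\subset\{1,\dots,n\}$, let $M_Zv\in\mathcal V$ be the least squares fit to $v$ on the coordinates in $Z$, of minimum norm if it is not unique. Put $J=\lceil4\ell/\eta\rceil$. The estimator is constructed as follows.

1. Independently give each observation a uniformly random color in $\{0,1,2\}$ and a label $j\in\{1,\dots,J\}$, the latter with probability proportional to $j^{-2}+J^{-1}$.

2. For an observation $i$ of color $a$, let $Z$ be the treated observations of color $a+1$ (mod 3). Put $\hat g_{1i}=\frac12+[M_Z(y-\frac12)]_i$.

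3. Let $Z_j$ be the observations of color $a+2$ and label $j$. Let $\hat\mu_{ji}$ be $\frac12+[M_{Z_j}(t-\frac12)]_i$, truncated to $[\eta/2,1-\eta/2]$. Estimate $1/\mu(x_i)$ by
$$\hat\gamma_{1i}=\sum_{k=0}^J\prod_{j=1}^k(1-\hat\mu_{ji}).\tag{2.2}$$

4. Obtain $\hat g_{0i}$ and $\hat\gamma_{0i}$ in the same way from $1-t$, and put
$$\hat\psi_i=\hat g_{1i}-\hat g_{0i}+t_i\hat\gamma_{1i}(y_i-\hat g_{1i})-(1-t_i)\hat\gamma_{0i}(y_i-\hat g_{0i}).$$
Let $\hat\tau$ be $n^{-1}\sum_i\hat\psi_i$, truncated to $[-2,2]$.

The sieve may have nearly $n$ dimensions, so each $\hat\mu_{ji}$ is noisy, and taking its reciprocal would turn the noise into bias. Equation (2.2) avoids this by the standard device of using independent factors in a geometric series.

[1] We assume that points of $\mathcal X$ and suprema over the classes are measurable. The bounds in Lemma 2.2 survive small perturbations after a change of constants, so the sieve can be chosen measurably from a countable list. We do not give a fast algorithm for finding it.

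### 2.3 The Asymptotic Distribution of $\hat\tau$ and Testing No Effect

Let $\psi_i$ be $\hat\psi_i$ with the true functions in place of the estimates. Its mean is $\tau$, and its variance $\sigma^2$ is the efficiency bound of Hahn (1998). We call an estimator efficient when it attains this bound. Put
$$A_n=\operatorname{dist}(\bar\mu,\mathcal V)+\operatorname{dist}(\bar g_0,\mathcal V)+\operatorname{dist}(\bar g_1,\mathcal V)+\sqrt n/\ell .$$

**Lemma 2.3** *Assume (A1) and (A2). For any sieve chosen from the covariates and the pilots, there is an event $\Omega$ with $P(\Omega^c)\le C/n$ such that*
$$E\Big[\mathbf 1_\Omega\Big|\sum_i(\hat\psi_i-\psi_i)\Big|\Big]\le C\,E\big[\Delta(\bar\mu,\bar g_0)+\Delta(\bar\mu,\bar g_1)+A_n\big]$$
*and $E[\mathbf 1_\Omega\sum_i(\hat\psi_i-\psi_i)^2]\le C\,EA_n^2$.*

**Theorem 2.2** *Consider a sequence of distributions satisfying (A1)–(A3), with $\sigma^2$ bounded away from zero and $T^2\ell^{14}(N_n+1)=o(\sqrt n)$. Suppose that either the pilots have mean integrated squared error tending to zero, or $\mathcal A$ is a fixed positive multiple of $\mathcal B$. Then, with $\hat\sigma^2=n^{-1}\sum_i(\hat\psi_i-\hat\tau)^2$, we have $\hat\sigma/\sigma\to1$ in probability and*
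$$\sqrt n(\hat\tau-\tau)/\hat\sigma\to N(0,1)\text{ in distribution.}$$

The proof of Theorem 2.2 is given in Appendix A. No bias term has to be estimated. Under these conditions, the usual $t$-test of no effect has asymptotically correct size.

## 3 Smoothing Categorical Covariates

Let there be $r$ unordered covariates with $b\ge2$ categories each, so that $\mathcal X=\{0,\dots,b-1\}^r$. Let $d(x,u)$ count the coordinates in which $x$ and $u$ differ. With a common smoothing parameter, the product kernel of Li, Racine and Wooldridge (2004) is $\lambda^{d(x,u)}$. For $0\le\lambda<1$ it generates the class
$$\mathcal K_\lambda=\Big\{x\mapsto\frac{\sum_u\lambda^{d(x,u)}f(u)}{\sum_u\lambda^{d(x,u)}}:\ |f|\le1\Big\}.$$
Its members are smoothed versions of arbitrary bounded functions. They may depend on every covariate and contain interactions of every order. The choice $\lambda=0$ imposes no smoothness.

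Put $\rho=(1-\lambda)/\{1+(b-1)\lambda\}$, and define
$$\Lambda(s)=\log\frac{\{1+(b-1)\rho\}^s+(b-1)(1-\rho)^s}{b},\qquad\theta_\lambda=\frac{(b-1)\rho^2}{1+(b-1)\rho^2}.$$
Let $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)+\theta\log(b-1)$. This function increases from $0$ to $\log b$ on $[0,1-1/b]$, and $H^{-1}$ denotes its inverse there. Define
$$\mathcal E_\lambda(R)=\begin{cases}\displaystyle\max_{1\le s\le2}\frac{(s-1)R-\Lambda(s)}{s},&0\le R\le H(\theta_\lambda),\\[2mm]H^{-1}(R)\log(1/\rho),&H(\theta_\lambda)<R\le\log b.\end{cases}\tag{3.1}$$
The first branch is the soft covering exponent of information theory (Yagli and Cuff (2019)), with the kernel viewed as a noisy channel. The second comes from the eigenvalues of the kernel.

**Theorem 3.1** *Fix $b\ge2$, $\lambda,\lambda'\in[0,1)$ and $\kappa>0$, and let the number of cells be $b^r=n^{\kappa+o(1)}$. Assume (A1) and (A2) with $\mathcal A=(\frac12-\eta)\mathcal K_\lambda$ and $\mathcal B=\frac12\mathcal K_{\lambda'}$.*

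*(i) We have $\mathcal R_n=n^{-\min(1/2,\,1-\nu)+o(1)}$, where*
$$\nu=\frac{\kappa}{\log b}\ \max_{0\le R\le(\log b)/\max(1,\kappa)}\{R-\mathcal E_\lambda(R)-\mathcal E_{\lambda'}(R)\}.$$

*(ii) This exponent is attained by an estimator that does not use $\lambda$ or $\lambda'$.*

*(iii) Suppose $\lambda=\lambda'$. Then $\nu=\min_{1\le s\le2}\{2-s+2\kappa\Lambda(s)/\log b\}/s$. Put*
$$\kappa^*=\max_{4/3\le s\le2}\frac{(3s-4)\log b}{4\Lambda(s)},\qquad\kappa^{**}=\frac{\log b}{\Lambda'(1)}.$$
*If $\kappa<\kappa^*$ and $\sigma^2$ is bounded away from zero, the conclusion of Theorem 2.2 holds without pilots. If $\kappa>\kappa^*$, then $\sqrt n\,\mathcal R_n\to\infty$. The risk decays polynomially in $n$ if and only if $\kappa<\kappa^{**}$.*

The proof of Theorem 3.1 is given in Appendix A. The number $\Lambda'(1)$ is the Shannon capacity of the kernel for one covariate. Table 1 evaluates the two boundaries. In each row the maximum defining $\kappa^*$ occurs at $s=2$.

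Table 1: Boundaries for Binary Covariates With $n^\kappa$ Cells.

| $\lambda=\lambda'$ | $\kappa^*$ (efficiency) | $\kappa^{**}$ (polynomial rate) |
|---|---|---|
| 0 | 0.50 | 1.00 |
| 0.10 | 0.68 | 1.78 |
| 0.25 | 1.13 | 3.60 |
| 0.50 | 3.29 | 12.24 |

These boundaries require no independence among the covariates and no lower bound on the cell probabilities.

## 4 An Application to Mixed Data

Let $\mathcal X=\{1,\dots,K\}\times[0,1]^q$. Let $\mathcal A$ consist of the functions whose Hölder norm of order $\alpha$ is at most $\frac12-\eta$ in every cell. Define $\mathcal B$ in the same way with order $\alpha'$ and radius $\frac12$.

**Corollary 4.1** *Fix $q$ and noninteger $\alpha,\alpha'>0$, and let $K\le n$. Under (A1) and (A2), up to constant and logarithmic factors, $\mathcal R_n$ equals*
$$n^{-1/2}+K/n+(K/n)^{(\alpha+\alpha')/q}.$$

The second term is the cost of rare cells, and the third is the cost of smoothing within cells. Taking $K=1$ gives the threshold $\alpha+\alpha'=q/2$.

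Smoothing over both kinds of covariates can be described by two pseudometrics, each combining distances for nominal, ordered and continuous variables. A bounded Lipschitz class shatters a set at scale $\varepsilon$ exactly when $\varepsilon$ is within its bound and the points are at least $2\varepsilon$ apart. Thus $\beta(m)$ is, up to a constant, the largest product of the two minimum separations of an $m$-point set, each capped at 1. Theorem 2.1 reduces the statistical problem to this packing problem.

## A Appendix A

### Proof of Lemma 2.1

The expected maximum absolute value of $M$ centered normal variables with variances at most 1 is at most $\sqrt{2\log2M}$.

(i) The restriction of the class to $U$ has support function $v\mapsto\|\sum_{x\in U}v_xW(x,\cdot)\|_{L_1}$. Every subspace of $L_1$ of dimension at most $n$ embeds in $\ell_1^M$ with distortion at most 2, where $M\le Cn\log n$ (Talagrand (1990)). The restriction therefore lies between $\mathcal Z$ and $2\mathcal Z$ for some set $\mathcal Z=\{\sum_{k\le M}\theta_kz_k:|\theta_k|\le1\}$. Write $f_j=2\sum_k\theta_{jk}z_k$ on $U$. The norm in (A3) is then at most $2\max_k|\sum_ja_j\xi_j\theta_{jk}|$.

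(ii) Lipschitz functions can be extended and then truncated. Hence the restriction to $U$ is defined by at most $n^2$ symmetric linear inequalities, and the norm is again a maximum of normal variables of variance at most 1.

(iii) The expected squared Hilbert norm of the sum is at most the squared radius. ∎

### Proof of Lemma 2.2

We build the sieve in rounds. Let $U$ be the set of indices not yet assigned, and put $m=|U|$ and $k=\lfloor c_1m/\ell^4\rfloor$, with $c_1$ small. If $k^2<m$, then $m\le C\ell^8$. In that case we make $U$ the last group, with subspace $\{0\}$. It contributes at most $C\ell^8$ to $\Delta$.

Otherwise put $j_0=\lceil\log_2n\rceil$. For $j=1,\dots,j_0$ in turn, remove disjoint blocks of $k$ points that $\mathcal A$ shatters at scale $2^{-j}$, for as long as this is possible. Let $G_j$ be the union of the blocks removed at stage $j$, and let $G_{j_0+1}$ be what remains. For every $j\le j_0+1$, the class $\mathcal A$ shatters no $k$ points of $G_j$ at scale $2^{1-j}$.

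Put $m'=\lceil k^2/m\rceil$. Suppose that $j\le j_0$ and that $\mathcal B$ shatters $k$ points of $G_j$ at scale $\varepsilon'$. There are at most $m/k$ blocks, so one block contains at least $m'$ of these points. Both classes shatter those points, whence $2^{-j}\varepsilon'\le\beta(m')$. Thus $\mathcal B$ shatters no $k$ points of $G_j$ at scale $2^j\{\beta(m')+1/n\}$. This also holds for $j=j_0+1$, where that scale exceeds 1.

Apply Lemma B.2 to each class on $G_j$, and add the two subspaces and the span of the three given vectors. The resulting subspace has dimension at most $35k$. For $f\in\mathcal A$ and $f'\in\mathcal B$, the product of the distances to it is at most
$$100\,T^2\,\frac{m^2}{k}\{\beta(m')+1/n\}\le CT^2\ell^{12}(N_n+1),\tag{A.1}$$
because $m/k\le C\ell^4$, $m\le C\ell^8m'$ and $m'\beta(m')\le N_n$.

Now apply Lemma B.3 to each $G_j$, and keep the retained sets and their subspaces as groups of the sieve. Each distance grows by at most $n^{-3/2}$, so (A.1) persists with a larger $C$. The number of deleted points is at most $350(j_0+1)k\ell/h$, which is at most $m/2$ for small $c_1$. The deleted points form the next set $U$.

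There are at most $C\ell$ rounds, and hence at most $C\ell^2$ groups. Summing (A.1) proves the bound on $\Delta$. The sizes of the successive sets $U$ sum to at most $2n$, so each given vector is within $\sqrt{2n}/n^2\le1$ of $\mathcal V$. ∎

### Proof of Lemma 2.3

Condition on the covariates and the pilots. It suffices to treat one color and the treated arm, and we drop the arm subscript. Let $I$ be the observations of that color. Let $\phi_i'$ be the rows of a matrix whose columns are an orthonormal basis of $\mathcal V$, so that $|\phi_i|^2\le h$.

*Least squares.* Suppose a set $Z$ contains each index independently with probability at least $p$. By the matrix Chernoff inequality (Tropp (2012, Theorem 1.1)), the smallest eigenvalue of $\sum_{i\in Z}\phi_i\phi_i'$ is at least $p/2$, except with probability $ne^{-p/(8h)}$. In that case $M_Z$ is block diagonal, fixes $\mathcal V$, and satisfies $M_ZM_Z'\preceq(2/p)P_{\mathcal V}$. Hence
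$$\|M_Z\|^2\le\frac2p,\qquad(M_ZM_Z')_{ii}\le\frac{2h}p,\qquad|(f-M_Zf)|_G|\le(1+\|M_Z\|)\operatorname{dist}(f|_G,\mathcal V_G).\tag{A.2}$$
This applies to the treated set $Z$ with $p=\eta/3$, and to $Z_j$ with $p=(j^{-2}+J^{-1})/9$.

Put $v_j=M_{Z_j}(t-\mu)$. Given (A.2) for $Z_j$, Hoeffding's inequality gives $P(|v_{ji}|>\eta/4)\le2\exp\{-\eta^2/(144Jh)\}$. Let $\Omega$ be the event that all the eigenvalue bounds hold and all $|v_{ji}|\le\eta/4$, for every color and both arms. For small $c_0$, a union bound gives $P(\Omega^c)\le C/n$.

We now condition also on the colors, the labels and $Z$, at values for which (A.2) holds. The outcomes in $Z$, the treatments in each $Z_j$ and the data in $I$ remain independent. Moments below are computed under this conditioning, without restricting to $\Omega$.

*Errors of the fits.* Write $g-\hat g=e-M_Z(y-g)$, where $e=\bar g-M_Z\bar g$ is fixed. By (A.2), $|e|\le CA_n$ and $E|g-\hat g|^2\le CA_n^2$.

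Put $b_j=M_{Z_j}\bar\mu-\bar\mu$ and $\Pi_{ki}=\prod_{j\le k}(1-\hat\mu_{ji})$. Then $0\le\Pi_{ki}\le\vartheta^k$, where $\vartheta=1-\eta/2$ and $\vartheta^J\le n^{-2}$. In particular $\hat\gamma_i\le2/\eta$. Telescoping gives
$$1-\mu_i\hat\gamma_i=\sum_{j=1}^J(\hat\mu_{ji}-\mu_i)\Pi_{j-1,i}+(1-\mu_i)\Pi_{Ji}.\tag{A.3}$$
Since $|\hat\mu_{ji}-\mu_i|\le|b_{ji}+v_{ji}|$, (A.2) gives $E|\hat\mu_j-\mu|^2\le Cj^2A_n^2$. As $\sum_jj\vartheta^j\le C$, it follows that $E|1-\mu\hat\gamma|^2\le CA_n^2$.

*Decomposition.* The contribution of this arm to $\hat\psi_i-\psi_i$ is
$$t_i(\hat\gamma_i-1/\mu_i)(y_i-g_i)+(t_i-\mu_i)\hat\gamma_i(g_i-\hat g_i)-(1-\mu_i\hat\gamma_i)(g_i-\hat g_i).$$
The second claim of the lemma follows at once. Given the fits, the first two terms are centered and independent over $i\in I$, so their sum has second moment at most $CA_n^2$. Given $\hat\gamma$, the sum $\sum_{i\in I}(1-\mu_i\hat\gamma_i)[M_Z(y-g)]_i$ is centered, with variance at most $\|M_Z\|^2|1-\mu\hat\gamma|^2$. Its second moment is also at most $CA_n^2$.

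It remains to bound $\sum_{i\in I}(1-\mu_i\hat\gamma_i)e_i$. On $\Omega$ there is no truncation when $|b_{ji}|\le\eta/4$. In the other case $|\hat\mu_{ji}-\mu_i|\le1\le4|b_{ji}|/\eta$. Thus, on $\Omega$,
$$\big|\hat\mu_{ji}-\mu_i-v_{ji}\mathbf 1(|b_{ji}|\le\eta/4)\big|\le4|b_{ji}|/\eta.$$
Insert this in (A.3). Given the treatments with labels below $j$, the sum
$$\sum_{i\in I}e_i\Pi_{j-1,i}\mathbf 1(|b_{ji}|\le\eta/4)\,v_{ji}$$
is centered, with standard deviation at most $\vartheta^{j-1}\|M_{Z_j}\|\,|e|\le Cj\vartheta^j|e|$. These bounds sum to $C|e|$. By the Cauchy–Schwarz inequality within each group, the terms in $b_j$ contribute at most
$$C\sum_j\vartheta^j\sum_i|e_i||b_{ji}|\le C\sum_jj\vartheta^j\Delta(\bar\mu,\bar g)\le C\Delta(\bar\mu,\bar g).$$
The last term of (A.3) contributes at most $|e|$. This proves the first claim. ∎

### Proof of Theorem 2.1

The $\psi_i$ are bounded, independent and have mean $\tau$. Since $A_n\le C\sqrt n$ and $|\hat\tau|\le2$, the upper bound follows from Lemmas 2.2 and 2.3.

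For the lower bound, take binary outcomes and $g_0=\frac12$. The two-point argument with $\mu=\frac12$ and $g_1=\frac12\pm\eta/(4\sqrt n)$ gives $\mathcal R_n\ge cn^{-1/2}$. It is therefore enough to prove
$$\mathcal R_n\ge\frac{c\,m\varepsilon\varepsilon'}{n\ell}-\frac2{\sqrt n}\tag{A.4}$$
whenever both classes shatter the same $m$ points at scales $\varepsilon$ and $\varepsilon'$, with $2\le m\le n$.

*Weights.* Put $D=\lceil\log_22n\rceil$ and $z_j=j^2/(12D)$ for $1\le j\le D$. The Lagrange weights for extrapolating from these nodes to zero are
$$\omega_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=2(-1)^{j-1}\binom{2D}{D+j}\Big/\binom{2D}{D}.$$
Thus $\sum_j\omega_jz_j^k=\mathbf 1(k=0)$ for $0\le k<D$. As $|\omega_j|\le2$, we have $\sum_j|\omega_j|/z_j\le40D$. The binomial variance and the bound $\binom{2D}D\ge4^D/(2\sqrt D)$ give $\sum_j|\omega_j|z_j\le\sqrt D/12$.

For signs $s,s'$, put $\mu_s=\frac12+s\varepsilon$ and $g_{s'}=\frac12+s'\varepsilon'$. At a point with this propensity score and treated mean, the four values of $(t,y)$ have probabilities
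$$p_{ss'}=\big(\tfrac12(1-\mu_s),\ \tfrac12(1-\mu_s),\ \mu_sg_{s'},\ \mu_s(1-g_{s'})\big).$$
Each coordinate of $p_{ss'}/\mu_s$ depends on only one of the signs, so
$$\sum_{s,s'}ss'\,p_{ss'}/\mu_s=0.\tag{A.5}$$

Let $\pi$ be the signed measure with mass $a\,ss'\omega_j/(\mu_sz_j)$ at $(z_j,s,s')$, where $a=\eta/(160D)$. Then $\int d|\pi|\le1$, $\int z^2d|\pi|\le1$ and $\int z\,d\pi=0$. Also
$$\Big|\int zs'\varepsilon'\,d\pi\Big|=\frac{4a\varepsilon\varepsilon'}{\mu_+\mu_-}\ge16a\varepsilon\varepsilon'.$$
Complete the positive and negative parts of $\pi$ to probability measures $\pi_+$ and $\pi_-$ by adding mass at $z=0$.

*Two priors.* Give the first point weight $2n$ and values $\mu=g_1=\frac12$. For each other point, independently draw $(z,s,s')$ from $\pi_\pm$, and give the point weight $z$ and values $\mu_s,g_{s'}$. Shattering provides members of the classes with these values. Let the covariate distribution be proportional to the weights.

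Then $\tau=Y/S$, where $S$ is the total weight and $Y$ is the sum of the terms $zs'\varepsilon'$. Both have variance at most $n$, and $S$ has the same mean $\bar S\in[2n,3n]$ under the two priors. Put $\tau_\pm=E_\pm Y/\bar S$. Since $|Y|\le S$,
$$E_\pm|\tau-\tau_\pm|\le\frac{E_\pm|Y-E_\pm Y|+E_\pm|S-\bar S|}{2n}\le\frac1{\sqrt n},\qquad|\tau_+-\tau_-|\ge\frac{16a(m-1)\varepsilon\varepsilon'}{3n}.$$

*Indistinguishability.* Draw a Poisson($S$) number of observations. The counts of $(t,y)$ at the $m$ points are sufficient, and under each prior they are independent across points. At a random point, the two probabilities of a count vector $k\ne0$ with total $|k|_1$ differ by
$$\int e^{-z}z^{|k|_1}\,\frac{p_{ss'}^k}{k!}\,d\pi .$$
Expand $e^{-z}$. Terms of degree 1 in $z$ vanish by (A.5). Terms of degree $2,\dots,D$ vanish by the choice of the $\omega_j$. As $z\le D/12$, the remaining terms, summed in absolute value over $k$, are at most $\sum_{N>D}(D/6)^N/N!\le2^{-D}$. The two distributions of the data are therefore within total variation $m2^{-D}\le\frac12$.

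Apply any estimator to the first $n$ observations, and return zero if there are fewer. The latter event has probability at most $2/n$. If the estimator has maximum risk $r_0$, its expected distance from $\tau_\pm$ is at most $r_0+2n^{-1/2}$ under the corresponding prior. The two expected distances sum to at least $|\tau_+-\tau_-|/2$. This proves (A.4). ∎

### Proof of Remark 2.1

Take $\eta=\frac18$, $\mathcal X=\{-1,1\}^r$, $r=\lceil\exp(n^{2/3})\rceil$ and $a^2=cn^{-1/3}$ with $c$ small. Let both classes consist of the functions $\theta_0+\sum_j\theta_jx_j$ with $|\theta_0|\le\frac18$ and $\sum_{j\ge1}|\theta_j|\le a$.

Suppose $2k$ points are shattered at scale $\varepsilon$. Pair them, and give the two members of each pair opposite random signs. The intercept cancels, and the maximal inequality gives $2k\varepsilon\le2a\sqrt{2k\log2r}$. Hence $N_n\le1+Ca^2\log r=O(n^{1/3})$.

Now let $x$ be uniform and choose $j$ uniformly. Put $\mu=\frac12+ax_j$, $g_0=\frac12$ and $g_1=\frac12\pm(ax_j-2a^2)$, so that $\tau=\mp2a^2$. Relative to the distribution with all three functions equal to $\frac12$, one observation has likelihood ratio $1+x_ju_\pm(t,y)$ with $|u_\pm|\le Ca$. Each mixture thus has chi-square divergence at most $(1+Ca^2)^n/r\to0$ from that distribution. Hence $\mathcal R_n\ge ca^2$ for large $n$. ∎

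### Proof of Theorem 2.2

If the pilots are consistent, then $EA_n^2=o(n)$, because they lie within distance 1 of $\mathcal V$. If the classes are proportional, the same follows from $\operatorname{dist}(f,\mathcal V)^2=\Delta(f,f)$ and Lemma 2.2. Lemma 2.3 now gives $\sum_i(\hat\psi_i-\psi_i)=o_p(\sqrt n)$ and $\sum_i(\hat\psi_i-\psi_i)^2=o_p(n)$. The $\psi_i$ are uniformly bounded, so the Lindeberg central limit theorem and the law of large numbers complete the proof. ∎

### Proof of Theorem 3.1

(i) Lemma 2.1 gives $T=C\sqrt\ell$. The function $\beta$ is nonincreasing and vanishes beyond $b^r$. Lemma B.4 gives matching bounds on its exponent at $m=e^{rR+o(r)}$ for $0<R<\log b$, and the endpoints follow by monotonicity and continuity. Since $r^{-1}\log n\to(\log b)/\kappa$, we obtain $N_n=n^{\nu+o(1)}$. Now apply Theorem 2.1.

(ii) Modify each round in the proof of Lemma 2.2 by using $U$ as a single group. For each $\rho\in\{1/j_0,2/j_0,\dots,1\}$, apply Lemma B.2 to the corresponding class. Use a scale exceeding by $1/n$ the supremum of the scales at which that class shatters $k$ points. Add these subspaces and apply Lemma B.3. The total dimension is no larger than before, so again at most half the points are deleted.

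The classes increase with $\rho$, because composing two smoothers multiplies their values of $\rho$. Fix numbers slightly above the two true values of $\rho$, keeping any value that equals 1. For large $n$ there are grid points between the true and the enlarged values. Lemma B.4(i) then gives $\Delta\le n^{\nu_1+o(1)}$, where $\nu_1$ is the value of $\nu$ for the enlarged classes. By Lemma B.4(iii), $\nu_1$ can be made arbitrarily close to $\nu$. Lemma 2.3 gives the result.

(iii) Put $F(R)=\min_{1\le s\le2}\{(2-s)R+2\Lambda(s)\}/s$. This function is nondecreasing and at most $\Lambda(2)$. It equals $R-2\mathcal E_\lambda(R)$ for $R\le H(\theta_\lambda)$. By (B.1) and Lemma B.4(iii), $R-2\mathcal E_\lambda(R)$ equals $\Lambda(2)$ at $H(\theta_\lambda)$ and is no larger afterwards. Hence $\nu=F(R)/R$ at $R=(\log b)/\kappa$, which is the stated formula.

It follows that $\nu<\frac12$ when $\kappa<\kappa^*$, and that $\nu>\frac12$ when $\kappa>\kappa^*$. Also, $\nu<1$ exactly when $\kappa\Lambda(s)<(s-1)\log b$ for some $s\in(1,2]$. Since $\Lambda$ is convex and $\Lambda(1)=0$, this means $\kappa<\kappa^{**}$. Apply part (i) and Theorem 2.2. ∎

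### Proof of Corollary 4.1

A Hölder ball of noninteger order lies between two constant multiples of a class of wavelet series whose coefficients are bounded level by level (Meyer (1992, Chapter 6)). Taking one such series per cell gives a kernel class. Lemma 2.1(i) therefore gives $T=O(\sqrt\ell)$, uniformly in $K$.

Suppose a class is within uniform distance $e$ of a space of dimension less than $m$. Then it shatters $m$ points only at scales at most $e$. To see this, take a nonzero vector orthogonal to the space on those points, and use its sign pattern.

When $m/K$ exceeds a constant, piecewise Taylor polynomials give $e=O((K/m)^{\alpha/q})$, and likewise for $\alpha'$. Disjoint bumps on a regular grid in each cell attain both scales at the same points. Thus $\beta(m)\asymp\min\{1,(K/m)^{(\alpha+\alpha')/q}\}$. Up to a constant, the maximum in (2.1) occurs at $m=K$ or $m=n$. ∎

## B Appendix B

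We use two published results.

*Restricted invertibility* (Spielman and Srivastava (2012, Theorem 2), with the identity operator and $\epsilon=\frac12$). If $P$ is an orthogonal projection of rank $d$ on $\mathbb R^m$, there is a set $S$ of $\lfloor d/4\rfloor$ coordinates with $P_{SS}\succeq\frac d{4m}I$.

*The Sauer–Shelah lemma* (Sauer (1972)). A set containing more than half of $\{-1,1\}^S$ realizes all sign patterns on some subset of at least $|S|/2$ coordinates.

**Lemma B.1** *Let $\zeta$ be a centered normal vector on $S$ with covariance at least $\delta^2I$, where $\delta>0$, and suppose $E\|\zeta\|_{\mathcal A,S}\le T$. Then $\mathcal A$ shatters at least $|S|/2$ points of $S$ at scale $\delta/(7T)$. If $\mathcal B$ satisfies the same conditions with $\delta'$ and $T'$, the points can be chosen so that $\mathcal B$ also shatters them at scale $\delta'/(7T')$.*

Proof: We can write $\zeta$ as $\delta\xi$ plus an independent centered normal vector, with $\xi$ standard normal. Let $s$ be a uniform sign vector. Two applications of Jensen's inequality give $\delta\sqrt{2/\pi}\,E\|s\|_{\mathcal A,S}\le T$. By Markov's inequality, $\delta s/(7T)$ is the restriction of a member of $\mathcal A$ for at least four fifths of the sign vectors. With two classes, at least three fifths work for both. The Sauer–Shelah lemma and convexity complete the proof. ∎

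**Lemma B.2** *Assume (A3), and let $U$ be a set of at most $m\le n$ sample points. If $\mathcal A$ shatters no $k$ of them at scale $\varepsilon$, there is a subspace $\mathcal V\subset\mathbb R^U$ of dimension at most $16k$ such that*
$$\operatorname{dist}(f,\mathcal V)^2\le50\,T^2\varepsilon^2m^2/k\quad\text{for all }f\in\mathcal A.$$

Proof: We may assume $|U|>8k$. Let $\Sigma$ be a convex combination of matrices $ff'$ with $f\in\mathcal A$, restricted to $U$. Let $u$ be its $8k$-th largest eigenvalue, and let $P$ project onto its leading $8k$ eigenvectors.

Since $\Sigma\succeq uP$, restricted invertibility gives a set $S$ of size $2k$ with $\Sigma_{SS}\succeq(2ku/m)I$. If $u>0$, then (A3) and Lemma B.1 show that $\mathcal A$ shatters $k$ points at scale $\sqrt{2ku/m}/(7T)$. Hence $u\le25T^2\varepsilon^2m/k$, and
$$\operatorname{tr}\{(I-P)\Sigma\}\le B:=25T^2\varepsilon^2m^2/k.$$

The set $\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q\le8k\}$ is compact and convex, and $\operatorname{tr}\{(I-Q)\Sigma\}$ is affine in each argument. By the minimax theorem, a single such $Q$ satisfies $f'(I-Q)f\le B$ for all $f\in\mathcal A$. Let $\mathcal V$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $\frac12$. Then $\dim\mathcal V\le16k$ and $I-P_{\mathcal V}\preceq2(I-Q)$. ∎

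The next argument is a form of iterated outlier removal; compare Dunagan and Vempala (2004).

**Lemma B.3** *Let $\mathcal V\subset\mathbb R^G$ have dimension $d$. There are a set $G'\subset G$, omitting at most $10d\ell/h$ points, and a subspace $\mathcal V'\subset\mathbb R^{G'}$ with leverages at most $h$, such that*
$$\operatorname{dist}(v|_{G'},\mathcal V')\le\operatorname{dist}(v,\mathcal V)+|v|/n^2\quad\text{for all }v\in\mathbb R^G.$$

Proof: Let the columns of $\Phi$ be an orthonormal basis of $\mathcal V$, and let $\phi_i'$ be its rows. Start with $G'=G$, and put $\Gamma=n^{-4}I+\sum_{i\in G'}\phi_i\phi_i'$. While some $i\in G'$ has $\phi_i'\Gamma^{-1}\phi_i>h/2$, delete it and update $\Gamma$. Each deletion multiplies $\det\Gamma$ by less than $e^{-h/2}$. The determinant starts below $2^d$ and stays above $n^{-4d}$, so there are at most $10d\ell/h$ deletions.

Let $\mathcal V'$ be spanned by the left singular vectors of $\Phi|_{G'}$ with singular value at least $n^{-2}$. Its $i$th leverage is at most $2\phi_i'\Gamma^{-1}\phi_i\le h$. The projection of $v$ onto $\mathcal V$ is $\Phi a$ with $|a|\le|v|$, and its restriction to $G'$ is within $|a|/n^2$ of $\mathcal V'$. ∎

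**Lemma B.4** *Fix $b$, $\lambda,\lambda'\in[0,1)$ and $0<R<\log b$, and let $r\to\infty$.*

*(i) If $\mathcal K_\lambda$ shatters $e^{rR+o(r)}$ points at scale $\varepsilon$, then $\varepsilon\le\exp\{-r\mathcal E_\lambda(R)+o(r)\}$.*

*(ii) Some set of $e^{rR+o(r)}$ points is shattered by $\mathcal K_\lambda$ and $\mathcal K_{\lambda'}$ at scales $\exp\{-r\mathcal E_\lambda(R)+o(r)\}$ and $\exp\{-r\mathcal E_{\lambda'}(R)+o(r)\}$.*

*(iii) The function $(\lambda,R)\mapsto\mathcal E_\lambda(R)$ is continuous on $[0,1)\times[0,\log b]$.*

Proof: Regard $\mathcal X$ as the group $\mathbb Z_b^r$, and take norms, inner products and convolutions with respect to its uniform probability measure. The smoother is $f\mapsto w*f$. Here $w$ is a product of factors equal to $1+(b-1)\rho$ at zero and $1-\rho$ elsewhere. Thus $\|w\|_s^s=e^{r\Lambda(s)}$.

The *weight* of a point, or of a character, is its number of nonzero coordinates. There are $\binom rj(b-1)^j=e^{rH(j/r)+o(r)}$ characters of weight $j$, and the smoother multiplies each by $\rho^j$. Direct calculation shows that
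$$H(\theta)+2\theta\log\rho\ \text{ is concave, with maximum }\Lambda(2)\text{ at }\theta_\lambda.\tag{B.1}$$

Let $m=e^{rR+o(r)}$, and let $k$ be the largest integer such that at most $m/8$ characters have weight at most $k$. Then $k/r\to H^{-1}(R)$. Split $w=w_{\le k}+w_{>k}$ according to the weight of the characters. By Parseval's identity and (B.1),
$$\frac{\|w_{>k}\|_2}{\sqrt m}\le\rho^ke^{o(r)}\ \text{ if }R\ge H(\theta_\lambda),\qquad\frac{\|w_{\le k}\|_2}{\sqrt m}\le\rho^ke^{o(r)}\ \text{ if }R\le H(\theta_\lambda).\tag{B.2}$$
Write $\mathcal E^{(1)}$ and $\mathcal E^{(2)}$ for the two expressions in (3.1), each taken on the whole range of $R$. Note that $\rho^k=e^{-r\mathcal E^{(2)}+o(r)}$.

*Proof of (i).* If $x_1,\dots,x_m$ are shattered at scale $\varepsilon$, then for every $\xi\in\mathbb R^m$,
$$\varepsilon\sum_i|\xi_i|\le\Big\|\sum_i\xi_iw(x_i-\cdot)\Big\|_1.\tag{B.3}$$
Average over random signs $\xi_i$. For $1\le s\le2$ this gives
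$$m\varepsilon\le\Big\|\Big\{\sum_iw(x_i-\cdot)^2\Big\}^{1/2}\Big\|_1\le\Big\|\Big\{\sum_iw(x_i-\cdot)^s\Big\}^{1/s}\Big\|_1\le(me^{r\Lambda(s)})^{1/s}.$$
Hence $\varepsilon\le e^{-r\mathcal E^{(1)}+o(r)}$ for every $R$.

Next, the vectors $(w_{\le k}(x_i-u))_{i\le m}$, for $u\in\mathcal X$, span at most $m/8$ dimensions. Let $Q$ project onto their orthogonal complement, and take $\xi\sim N(0,Q)$ in (B.3). The left side has expectation $\varepsilon\sqrt{2/\pi}\sum_i\sqrt{Q_{ii}}\ge\varepsilon m/2$. The right side has expectation at most $\sqrt m\,\|w_{>k}\|_2$. By (B.2), this proves the bound for $R\ge H(\theta_\lambda)$.

*Proof of (ii).* For a real function $\varphi$, put $\chi=w_{>k}*\varphi$. Call $\varphi$ *admissible* if
$$\|\varphi\|_\infty\le1,\qquad\|\varphi\|_2^2\le1/m,\qquad320\,m\|\chi\|_2^2\le\chi(0)^2.$$
We first find an admissible $\varphi$ with $\chi(0)\ge e^{-r\mathcal E_\lambda(R)+o(r)}$.

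Let $j$ be the smallest weight having at least $320m$ characters, and let $\varphi$ be their average. Then $j>k$, $j/r\to H^{-1}(R)$ and $\chi=\rho^j\varphi$. This $\varphi$ is admissible, and $\chi(0)=e^{-r\mathcal E^{(2)}+o(r)}$ for every $R$.

That choice suffices unless $R\le H(\theta_\lambda)$ and $\mathcal E^{(1)}<\mathcal E^{(2)}$. In this remaining case $\rho<1$. Consider the shell of points of weight $\lfloor\theta r\rfloor$. Its measure is $p=e^{-rD(\theta)+o(r)}$, where $D(\theta)=\log b-H(\theta)$. On the shell $w=e^{rW(\theta)+o(r)}$, where
$$W(\theta)=(1-\theta)\log\{1+(b-1)\rho\}+\theta\log(1-\rho).$$
Let $\varphi$ be the indicator of the shell times $\min\{1,(mp)^{-1/2}\}$. It satisfies the first two conditions, and
$$r^{-1}\log\langle w,\varphi\rangle\to\min_{1/2\le u\le1}\{W(\theta)-uD(\theta)-(1-u)R\}.$$
The expression in braces is concave in $\theta$ and affine in $u$. Also $\max_{0\le\theta\le1}\{W(\theta)-uD(\theta)\}=u\Lambda(1/u)$. Exchanging the maximum and minimum and setting $s=1/u$, we can choose $\theta$ so that $\langle w,\varphi\rangle=e^{-r\mathcal E^{(1)}+o(r)}$.

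By (B.2), $|\chi(0)-\langle w,\varphi\rangle|\le\rho^ke^{o(r)}$. Moreover $m\|\chi\|_2^2\le\rho^{2k}$. Since $\mathcal E^{(1)}<\mathcal E^{(2)}$, this $\varphi$ is admissible for large $r$ and has the required value of $\chi(0)$.

Now take $m=\lceil e^{rR}\rceil$, and draw $x_1,\dots,x_m$ independently and uniformly. For each $u\in\mathcal X$, the sum $\sum_j\varphi(u-x_j)^2$ has mean at most 1 and independent terms in $[0,1]$. Its exponential has mean at most $e^{e-1}$. With probability at least $0.9$, all these sums are therefore at most $r\log b+5$. On that event the normal vector
$$\zeta_i=\sum_j\xi_j\,(w*\varphi)(x_i-x_j),\qquad\xi\sim N(0,I),$$
has expected $\mathcal K_\lambda$-norm at most $E\max_u|\sum_j\xi_j\varphi(u-x_j)|=O(r)$.

Write $\zeta=B\xi$ and $B=B_0+\chi(0)I+B_1$. Here $B_0$ collects the characters of weight at most $k$, and has rank at most $m/8$. The matrix $B_1$ has zero diagonal and off-diagonal entries $\chi(x_i-x_j)$. With probability at least $0.9$, its squared Frobenius norm is at most $10m^2\|\chi\|_2^2\le m\chi(0)^2/32$. Then at most $m/8$ of its singular values exceed $\chi(0)/2$. It follows that $BB'\succeq\frac14\chi(0)^2P$ for a projection $P$ of rank at least $3m/4$.

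With positive probability these events hold for both $\lambda$ and $\lambda'$ at the same points. The ranges of the two projections intersect in at least $m/2$ dimensions, and both projections dominate the projection onto this intersection. Restricted invertibility gives at least $\lfloor m/8\rfloor$ coordinates on which each covariance is at least its own $\chi(0)^2/32$ times the identity. Lemma B.1 proves (ii).

*Proof of (iii).* The first bound in (i) and the first construction in (ii) hold for every $R$. Hence $\mathcal E^{(1)}\le\mathcal E^{(2)}$. At $R=H(\theta_\lambda)$, the choice $s=2$ and (B.1) give the reverse inequality. The two branches are jointly continuous and agree where they meet. ∎

## REFERENCES

Aitchison, J. and C.G.G. Aitken (1976), "Multivariate binary discrimination by the kernel method," *Biometrika* 63, 413–420.

Bourgain, J. and L. Tzafriri (1987), "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel Journal of Mathematics* 57, 137–224.

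Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018), "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal* 21, C1–C68.

Donoho, D.L., R.C. Liu and B. MacGibbon (1990), "Minimax risk over hyperrectangles, and implications," *Annals of Statistics* 18, 1416–1437.

Dunagan, J. and S. Vempala (2004), "Optimal outlier removal in high-dimensional spaces," *Journal of Computer and System Sciences* 68, 335–373.

Elton, J. (1983), "Sign-embeddings of $\ell_1^n$," *Transactions of the American Mathematical Society* 279, 113–124.

Gu, Y. (2026), "Optimal use of a black-box learner in semiparametric estimation," arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai and J. Fan (2026), "Optimally taming biases in black-box models for efficient semiparametric estimation," arXiv:2606.06368.

Hahn, J. (1998), "On the role of the propensity score in efficient semiparametric estimation of average treatment effects," *Econometrica* 66, 315–331.

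Hu, L. and C. Peale (2023), "Comparative learning: a sample complexity theory for two hypothesis classes," *Innovations in Theoretical Computer Science*; arXiv:2211.09101.

Li, Q., J. Racine and J. Wooldridge (2004), "Efficient estimation of average treatment effects with mixed categorical and continuous data," working paper.

Liu, L., R. Mukherjee, W.K. Newey and J.M. Robins (2017), "Semiparametric efficient empirical higher order influence function estimators," arXiv:1705.07577.

Meyer, Y. (1992), *Wavelets and Operators*, Cambridge University Press.

Newey, W.K. and J.M. Robins (2018), "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

Neykov, M. (2025), "Polynomial-time near-optimal estimation over certain type-2 convex bodies," preprint.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), "Semiparametric minimax rates," *Electronic Journal of Statistics* 3, 1305–1321.

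Sauer, N. (1972), "On the density of families of sets," *Journal of Combinatorial Theory A* 13, 145–147.

Spielman, D.A. and N. Srivastava (2012), "An elementary proof of the restricted invertibility theorem," *Israel Journal of Mathematics* 190, 83–91.

Talagrand, M. (1990), "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proceedings of the American Mathematical Society* 108, 363–369.

Tan, J. and V. Syrgkanis (2026), "CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference," arXiv:2607.22511.

Tropp, J.A. (2012), "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics* 12, 389–434.

Wu, Y. and P. Yang (2016), "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Transactions on Information Theory* 62, 3702–3720.

Yagli, S. and P. Cuff (2019), "Exact exponent for soft covering," *IEEE Transactions on Information Theory* 65, 6234–6262.

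Zeng, Z., S. Balakrishnan, Y. Han and E.H. Kennedy (2024), "Causal inference with high-dimensional discrete covariates," arXiv:2405.00118.
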